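# Inference of Sparsely-changing Markov Random Fields with a Budget at Every Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-varying Markov random field (MRF) is sparsely-changing if few of its parameters change at each step. The $\ell_0$ estimator of Fattahi and Gómez controls only the total number of changes, and its output need not be sparsely-changing. We ask what it costs to impose the definition itself, with a budget on the nonzero parameters and on the changes at every step. The resulting problem is NP-hard, even for one change per step. Nevertheless, we show that its duality gap is at most 10, for every dimension, horizon and sparsity level. The least attainable number of changes per step can therefore be computed to within 10 in polynomial time. The proof rests on a Shapley–Folkman-type theorem whose error depends on how the constraints overlap, rather than on how many there are. This theorem is nonconstructive. We also give a polynomial-time estimator that meets every sparsity budget and exceeds the change budget by $\mathcal O(\log T)$ on a horizon of length $T$. It needs no lower bound on the size of the parameters or of their changes.

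## 1 Introduction

Networks of genes, neurons or asset prices often rewire a few edges at a time. Sparsely-changing MRFs model this behavior. Their canonical parameters $\theta^*_0,\dots,\theta^*_T\in\mathbb R^p$ are sparse and satisfy $\|\theta^*_t-\theta^*_{t-1}\|_0\le k$ for every $t$, with $k\ll p$ [9, Definition 1].

Fattahi and Gómez [8] estimate such models in two stages. First, an approximate backward mapping turns the empirical moments into rough estimates $y_t=\widetilde F^*(\widehat\mu_t)$. These define a confidence box
$$\mathcal B=\{\theta=(\theta_0,\dots,\theta_T):\ \|\theta_t-y_t\|_\infty\le\lambda_t\text{ for all }t\}.$$
Second, they solve
$$\min_{\theta\in\mathcal B}\ (1-\gamma)\sum_{t=0}^T\|\theta_t\|_0+\gamma\sum_{t=1}^T\|\theta_t-\theta_{t-1}\|_0.\tag{1}$$
Problem (1) is tractable because it separates into $p$ shortest path problems.

The model, however, limits the changes at *each* step, while (1) sees only their sum. A limit at each step couples all the coordinates. This leads to our question: *how sparsely can a sparse sequence in $\mathcal B$ change, and how much of the answer is visible to separable problems such as (1)?*

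**Notations.** We write $[n]=\{1,\dots,n\}$, and $\theta_{t;i}$ for coordinate $i$ of $\theta_t$. *Step* $t$ is the transition from time $t-1$ to time $t$. A *trajectory* is the sequence of values of one coordinate. The symmetric group on $[q]$ is $S_q$. Inputs are rational in all statements about running time.

All proofs are given in the appendix.

### 1.1 Warm-up: Few Changes in Total, All at Once

For $0<\gamma<1$, Theorem 1 of [8] shows that (1) recovers the exact pattern of changes under three conditions:

- $\theta^*$ lies in the interior of $\mathcal B$.
- Its nonzero entries have size at least $2\lambda_t$.
- Its nonzero changes have size at least $2\lambda_t+2\lambda_{t-1}$.

The estimate then inherits every budget of the truth. This can fail as soon as the third condition is weakened.

**Example 1.** *Let $T=2p+1$, $\lambda_t=1$ and $2<J<4$. Coordinate $i$ of $\theta^*$ starts at $2$ and rises by $J$ at steps $i$ and $p+1+i$. Coordinate $i$ of $y$ starts at $2+J/4$ and rises by $J/2$ at steps $i$, $p+1$ and $p+1+i$. Then $\|\theta_t^*-y_t\|_\infty=J/4<1$, and zero is never a feasible value.*

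*A feasible trajectory can stay constant across one rise of $y$, but not across two. It can therefore manage with a single change only by placing it at step $p+1$. Hence, for every $\gamma\in(0,1]$, every solution of (1) changes all $p$ coordinates at that step. The true model changes nothing there, and changes exactly one coordinate at each other step.*

## 2 Proposed Approach

Given integer sparsity budgets $s_0,\dots,s_T$, we study
$$k^\star=\min\Big\{\max_{1\le t\le T}\|\theta_t-\theta_{t-1}\|_0:\ \theta\in\mathcal B,\ \ \|\theta_t\|_0\le s_t\text{ for all }t\Big\}.\tag{2}$$
We assume that (2) is feasible, which means that $|y_{t;i}|>\lambda_t$ for at most $s_t$ indices $i$.

The Lagrangian dual of (2) is problem (1) with time-dependent weights:
$$\rho=\max_{\substack{v,w\ge0\\ \sum_tw_t=1}}\ \min_{\theta\in\mathcal B}\ \sum_{t=0}^Tv_t\big(\|\theta_t\|_0-s_t\big)+\sum_{t=1}^Tw_t\|\theta_t-\theta_{t-1}\|_0.\tag{3}$$
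We call budgets $(s_t,k_t)$ *attainable on average* if some finitely supported random $\theta\in\mathcal B$ satisfies $\mathbb E\|\theta_t\|_0\le s_t$ and $\mathbb E\|\theta_t-\theta_{t-1}\|_0\le k_t$ for every $t$. A linear program of polynomial size decides this property and computes $\rho$; see §4.

**Theorem 1 (Constant duality gap).** *If the budgets $(s_t,k_t)$ are attainable on average, then some $\theta\in\mathcal B$ satisfies*
$$\|\theta_t\|_0\le s_t,\qquad\|\theta_t-\theta_{t-1}\|_0\le k_t+10\qquad\text{for every }t.$$
*In particular, $\rho\le k^\star\le\rho+10$.*

Problem (2) has $2T+1$ coupling constraints, yet the gap does not grow with $T$, $p$ or the budgets.

Theorem 1 also has a statistical reading. Suppose the truth lies in $\mathcal B$ and obeys the sparsity budgets. Then $k^\star$ is the best lower bound on its largest number of simultaneous changes that these two facts imply. The computable bound $\rho$ is within 10 of it.

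The proof of Theorem 1 is topological and gives no efficient way to find $\theta$. Our second result finds a sequence at a logarithmic loss.

**Theorem 2 (Efficient estimator).** *If integer budgets $(s_t,k_t)$ are attainable on average, then Algorithm 1 returns in polynomial time a sequence $\widehat\theta\in\mathcal B$ with*
$$\|\widehat\theta_t\|_0\le s_t,\qquad\|\widehat\theta_t-\widehat\theta_{t-1}\|_0\le k_t+7+12\log_2T\qquad\text{for every }t.$$

**Corollary 1 (Estimation error and sparsity).** *Suppose that $\theta^*\in\mathcal B$, $\|\theta^*_t\|_0\le s_t$ and $\|\theta_t^*-\theta^*_{t-1}\|_0\le k$ for every $t$, where $k$ is unknown. Run Algorithm 1 with $k_t=\lceil\rho\rceil$. Then, for every $t$:*

- *(Sparsity) $\|\widehat\theta_t\|_0\le s_t$ and $\|\widehat\theta_t-\widehat\theta_{t-1}\|_0\le k+7+12\log_2T$.*
- *(Estimation error) $\|\widehat\theta_t-\theta_t^*\|_\infty\le2\lambda_t$ and $\|\widehat\theta_t-\theta^*_t\|_2\le2\sqrt{2s_t}\,\lambda_t$.*

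Corollary 1 applies to any valid confidence box. For Gaussian MRFs on $d$ nodes with $N_t$ samples at time $t$, the proof of [8, Theorem 3] supplies one. Under the norm, weak sparsity and sample size conditions stated there, $\theta^*\in\mathcal B$ holds with $\lambda_t\asymp\sqrt{\tau\log d/N_t}$ and probability at least $1-4(T+1)d^{2-\tau}$.

Some loss is unavoidable in Theorem 1, and also in Theorem 2 unless P = NP.

**Theorem 3 (Hardness).** *For every fixed integer $k\ge1$, deciding whether $k^\star\le k$ is NP-complete. This remains true for instances with $\lambda_t=2$, $s_t=p$ and $\rho\le k$. Some of these instances have $k^\star\ge\rho+1$.*

**Example 1 (continued).** *With $s_t=p$ we have $k^\star=\lceil\rho\rceil=1$. Algorithm 1 changes at most $8+12\log_2(2p+1)$ coordinates at any step, compared with $p$ for problem (1).*

## 3 Related Works

**Inference of time-varying MRF.** Fused convex penalties are studied in [10, 12]. Problem (1) is due to Fattahi and Gómez [8], who later computed its whole solution path [9]. These methods sum a penalty over time. To our knowledge, problem (2) has not been studied.

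**Separable problems with coupling constraints.** The standard rounding tools give bounds for (2) that grow with the instance.

- The Shapley–Folkman lemma [4, 15] leaves as many undecided coordinates as there are constraints, giving an excess of $2T+1$.
- Beck–Fiala rounding [6] pays for the number of constraints in which one trajectory appears, which can also be of order $T$.
- Randomized rounding [14] gives an excess of $\mathcal O(\sqrt{k\log T}+\log T)$ over a change budget $k$, and a similar excess over the sparsity budgets.

A periodic relative of (2) without sparsity budgets is windows scheduling, for which Bar-Noy and Ladner [5] gave an algorithm with logarithmic additive error. Algorithm 1 alternates between basic solutions and simplification, in the manner of Karmarkar and Karp [11] and, more closely, Alon and Graur [3]. It additionally has to spread its cuts evenly over time.

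**Necklace splitting.** Our existence proof follows the topological scheme of Alon's theorem [2]. It filters the bar construction of $S_q$ by transposition length. The homology of this filtration was determined by Visy [16], and our proof of the needed vanishing is an instance of Priddy's argument [13]. We claim no novelty for equalizing costs with few cuts in total. Problem (2) requires control over *where* the cuts fall and how they are charged. The closest precedent we know is the theorem of Alishahi and Meunier [1], who split a colored path in two after deleting one vertex of each color.

## 4 On Budgets That Hold on Average

Let $V_i=\{0\}\cup\{y_{t;i}-\lambda_t:0\le t\le T\}$. Let $\mathcal G_i$ be the layered directed graph whose layer $t$ consists of the values in $V_i$ within $\lambda_t$ of $y_{t;i}$, with all arcs between consecutive layers. Paths through $\mathcal G_i$ are feasible trajectories of coordinate $i$.

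**Fact 1.** *Budgets $(s_t,k_t)$ are attainable on average if and only if there are unit flows through $\mathcal G_1,\dots,\mathcal G_p$ such that, for every $t$:*

- *the total flow through nonzero values at time $t$ is at most $s_t$;*
- *the total flow on arcs joining different values at step $t$ is at most $k_t$.*

*Moreover, $\rho$ is the least real $k$ for which the budgets $(s_t,k)$ are attainable on average.*

The flows give a mixture of trajectories for each coordinate. Selecting one whole trajectory from each mixture is not enough for Theorem 1.

To see this, let $H$ be a $p\times p$ Hadamard matrix. Give coordinate $i$ two equally likely trajectories, indexed by $\sigma_i=\pm1$. For each $r\in[p]$, the trajectory changes at step $2r-1$ if $H_{ri}\sigma_i=1$, and at step $2r$ otherwise. Every step has $k=p/2$ changes on average. Since $\|H\sigma\|_\infty\ge\sqrt p$, every selection has a step with at least $k+\sqrt{k/2}$ changes.

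Both of our rounding methods therefore switch between trajectories part of the way through. A switch preserves membership in $\mathcal B$ and costs at most one change. The difficulty is to keep the switches from accumulating at any one step.

## 5 Rounding Along a Chain

### 5.1 A local Shapley–Folkman theorem

Consider strings $\omega\in\Omega_1\times\dots\times\Omega_n$, where each $\Omega_b\subset\mathbb R$ is finite.

**Definition 1.** *A **chain cost** is a function $F(\omega)=\sum_If_I(\omega_I)$, where $I$ ranges over pairwise disjoint intervals of positions and $0\le f_I\le1$. Its **scope** is the union of these intervals. It is a **counting cost** if every interval is a single position and $f_I(u)=\mathbb 1\{u\ne0\}$.*

**Theorem 4.** *Let $F_1,\dots,F_M$ be chain costs with scopes $A_1,\dots,A_M$, and let $D_j=|\{j':A_{j'}\cap A_j\neq\emptyset\}|$. For every random string $\omega$ there is a string $\widehat\omega$ such that*
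$$F_j(\widehat\omega)\le\mathbb EF_j(\omega)+2D_j\quad\text{for every }j,$$
*and $F_j(\widehat\omega)\le\mathbb EF_j(\omega)$ for every counting cost $F_j$.*

The error depends neither on the number of costs nor on the number of terms in each. Theorem 1 follows by writing the $p$ trajectories one after another, since the cost of a step overlaps at most five costs. The same argument covers every temporal penalty $\sum_ig(\theta_{t;i}-\theta_{t-1;i})$ with $0\le g\le1$.

### 5.2 Recombination

To prove Theorem 4, we approximate the law of $\omega$ by $q$ equally likely *parent* strings and recombine them into $q$ *children*. Position $b$ is represented by the *cell* $[b-1,b]$. For $g\in S_q$, let $\ell(g)$ be the least number of transpositions whose product is $g$.

**Definition 2.** *A **recombination** is a step function $\pi:[0,n]\to S_q$, with values at jump points ignored. Child $a$ copies parent $\pi(x)(a)$ at the point $x$. A jump from $\sigma$ to $\sigma'$ has **weight** $\ell(\sigma^{-1}\sigma')$. The **profile** of child $a$ is the array $z^a$, where $z^a_b(r)$ is the length of the part of cell $b$ on which it copies parent $r$.*

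A jump of weight $m$ switches the parent of at most $2m$ children. Each $z_b^a$ is a probability vector on $[q]$.

**Proposition 1.** *Let $q$ be prime and $\eta>0$. Let $H_1,\dots,H_M$ be Lipschitz functions of a profile, where $H_j$ depends only on the cells in $A_j\subseteq[n]$. Then some recombination satisfies:*

1. *$|H_j(z^a)-H_j(z^{a'})|\le\eta$ for all $j$, $a$ and $a'$.*
2. *For every $A\subseteq[n]$, the jumps lying in the cells of $A$ have total weight at most $(q-1)\,|\{j:A_j\cap A\ne\emptyset\}|$.*

The second statement is what removes the dependence on $T$. Equalizing one function means solving $q-1$ equations, and a total weight of $(q-1)M$ suffices to solve all of them. After a generic perturbation, the equations that do not involve $A$ need at least as many jumps outside $A$ as there are such equations. This leaves little weight inside $A$.

## 6 Solution Method

A *piece* consists of a coordinate $i$, an interval of times $[t_1,t_2]$, and a distribution on feasible trajectories of $i$ over that interval. Its *length* is $m=t_2-t_1$. It is *mixed* if its distribution has at least two support points.

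The algorithm maintains, for each coordinate, pieces that partition $\{0,\dots,T\}$. They satisfy
$$\sum_{P\ni t}\mathbb P_P(\text{nonzero at time }t)\le s_t,\qquad\sum_{P\supseteq\{t-1,t\}}\mathbb P_P(\text{change at step }t)\le k_t.\tag{4}$$
For fixed pieces and fixed lists of allowed trajectories, (4) defines a polytope of distributions.

*Splitting* a piece at step $t$ replaces it by its marginals on $[t_1,t-1]$ and $[t,t_2]$. This preserves (4). For $m\ge1$, the *middle* of a piece is the nonempty set of steps
$$\{t_1+1+\lfloor m/3\rfloor,\ \dots,\ t_2-\lfloor m/3\rfloor\}.$$

**Algorithm 1** (Rounding with a budget at every step)

1. Find the flows of Fact 1 and decompose them into paths. This gives one piece on $[0,T]$ for each coordinate.
2. Repeat $R=\lfloor\log_{3/2}T\rfloor+1$ times:
   - (a) Replace the distributions by a vertex of the polytope (4), allowing only trajectories in the current supports.
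   - (b) Assign each mixed piece of positive length to a step in its middle, using each step at most 7 times.
   - (c) Split each of these pieces at its assigned step.
3. For each remaining mixed piece, choose $0$ if it is in the support, and any support point otherwise.
4. Return the concatenation $\widehat\theta$ of the pieces.

**Proposition 2.** *The assignment in line 2(b) always exists. At line 3, every mixed piece has length zero.*

## 7 Conclusion

Requiring an estimate to be sparsely-changing at every step makes the $\ell_0$ approach of [8] NP-hard. Its separable objective, with time-dependent weights, still determines the optimum to within 10 changes. A sequence within $\mathcal O(\log T)$ changes of the optimum can be found in polynomial time, with the sparsity budgets met and the same entrywise error bound.

Two questions remain open. The best constant in Theorem 1 lies between 1 and 10, and we have not determined it. We also do not know whether a sequence with constant excess can be found in polynomial time.

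## A Proofs

### A.1 Proof of Theorem 1

Write the random sequence as a string whose positions $(i,t)$ are in lexicographic order. The alphabet at $(i,t)$ is the finite set of values taken by $\theta_{t;i}$. Every string over these alphabets lies in $\mathcal B$.

The function $\|\theta_t\|_0$ is a counting cost whose scope consists of the positions at time $t$. The function $\|\theta_t-\theta_{t-1}\|_0$ is a chain cost with intervals $\{(i,t-1),(i,t)\}$, $i\in[p]$. Its scope meets only those of the counting costs at times $t-1$ and $t$, and of the change costs at steps $t-1$, $t$ and $t+1$. Hence $D_j\le5$, and Theorem 4 gives the first claim.

By Fact 1, we may take $k_t=\rho$, which gives $k^\star\le\rho+10$. A deterministic sequence is also a random one, so $\rho\le k^\star$. $\square$

### A.2 Proof of Theorem 2 and Corollary 1

Inequalities (4) hold throughout line 2. By Proposition 2, line 3 affects only pieces consisting of a single time. It does not increase the probability that such a piece is nonzero, so (4) holds at the end.

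Thus $\|\widehat\theta_t\|_0\le s_t$, and at most $k_t$ changes at step $t$ occur inside pieces. Any other change at that step occurs where a piece was split. There are at most $7R\le7+12\log_2T$ such splits.

Line 1 solves a linear program of size $\mathcal O(pT^3)$ and produces polynomially many paths. There are never more than $p(T+1)$ pieces. A vertex of (4) therefore has at most $p(T+1)+2T+1$ positive entries, and splitting at most doubles this number. Each round solves one polynomial-size linear program, with $0/1$ coefficients and the original budgets, and one bipartite matching problem. This proves Theorem 2.

For Corollary 1, note that $\lceil\rho\rceil\le k^\star\le k$. Both $\widehat\theta$ and $\theta^*$ lie in $\mathcal B$, so their entries at time $t$ differ by at most $2\lambda_t$. Their difference at that time has at most $2s_t$ nonzero entries. $\square$

### A.3 Proof of Theorem 3

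Membership in NP follows because values may be restricted to the sets $V_i$; see A.4.

For steps $t_1<\dots<t_m$, a *staircase* is a coordinate with centers $y_t=3\,|\{r:t_r\le t\}|$ and radius $2$. It can be constant on an interval of times exactly when its center rises at most once within that interval. Consequently, it has a feasible trajectory whose changes all lie in a set $C$ if and only if
$$C\cap[t_r,t_{r+1}]\ne\emptyset\qquad\text{for }r=1,\dots,m-1.\tag{5}$$

*Construction.* We first treat $k=1$, by reduction from 3-SAT with three literal occurrences per clause. The horizon begins with a *pair block* of two consecutive steps, called early and late, for each unordered pair of complementary occurrences. It continues with a block of four steps $c+1,\dots,c+4$ for each clause.

The occurrence in position $j\in[3]$ of a clause is a staircase. Its center rises at both steps of each of its pair blocks, then at $c+j$ and at $c+4$. Each clause also has a *filler* staircase, which rises at $c+1$ and $c+3$.

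By (5), an occurrence can use any of the following sets of changes:

- (E) the early steps of all its pair blocks, and $c+j$;
- (L) the late steps of all its pair blocks, and $c+j$;
- (L′) the late steps of all its pair blocks, and $c+4$.

Use these with probabilities $1/2$, $1/6$ and $1/3$. Let each filler change at a uniformly chosen step among $c+1,c+2,c+3$. Every step then has at most one change on average, so $\rho\le1$.

*A satisfying assignment gives $k^\star\le1$.* False occurrences use (E). In each clause, one true occurrence, say in position $j$, uses (L′), and the other true occurrences use (L). The filler changes at $c+j$. No step is used twice.

*If $k^\star\le1$, the formula is satisfiable.* By (5), each occurrence changes in each of its pair blocks and in $[c+j,c+4]$. Each filler changes in $[c+1,c+3]$. These requirements already account for $T$ changes. Hence each is met exactly once, there are no other changes, and every step is used.

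Step $c+4$ is therefore used by an occurrence of its clause, which we call *selected*. A selected occurrence does not change at $c+j$. If it has pair blocks, (5) forces it to use the late step of the last one. It then does not use the early step of that block, so (5) forces the late step of the preceding one, and so on.

Thus a selected occurrence uses the late steps of all its pair blocks. No two selected occurrences are complementary, and making all of them true satisfies the formula.

For general $k$, add $k-1$ coordinates with centers $5t$, which must change at every step. Unsatisfiable formulas give instances with $k^\star\ge k+1\ge\rho+1$. $\square$

### A.4 Proof of Fact 1

Take a feasible trajectory of coordinate $i$. On each maximal constant run with a nonzero value, replace that value by the largest of the numbers $y_{t;i}-\lambda_t$ along the run. The new trajectory is feasible, takes values in $V_i$, and has no new nonzeros or changes. We may therefore restrict both (2) and (3), as well as the random sequences, to paths in the graphs $\mathcal G_i$.

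The expected counts depend only on the marginal law of each coordinate. A law on paths gives a unit flow, and every unit flow in an acyclic graph decomposes into paths. This proves the first claim.

The least common change budget is the value of a finite linear program whose variables are the probabilities of the sequences. Its dual is (3). $\square$

### A.5 Proof of Theorem 4

Fix $\delta\in(0,1)$. By rounding the law of $\omega$ to multiples of $1/q$, for a large prime $q$, we obtain parents $\omega^1,\dots,\omega^q$ with
$$\frac1q\sum_{r=1}^qF_j(\omega^r)\le\mathbb EF_j(\omega)+\delta\qquad\text{for every }j.$$
Put $\varepsilon=\min\{\delta,1/q\}$. For a profile $z$, let
$$m_b(u)=\sum_{r:\ \omega_b^r=u}z_b(r)$$
be the mass of the letter $u$ at position $b$.

For a counting cost, define $H_j(z)=\sum_{b\in A_j}(1-m_b(0))$. For any other cost $F_j=\sum_If_I$, define
$$H_j(z)=\sum_I\ \max_{u\in\prod_{b\in I}\Omega_b}\ f_I(u)\prod_{b\in I}\min\{1,m_b(u_b)/\varepsilon\}.\tag{6}$$
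These functions are Lipschitz, and $H_j$ depends only on the cells in $A_j$. Apply Proposition 1 with $\eta=\delta$.

*Averaging over the children.* At almost every point, each parent is copied by exactly one child. For a counting cost this gives $\sum_aH_j(z^a)=\sum_rF_j(\omega^r)$.

For any other cost, fix one of its intervals $I$, and let $U_I$ be the interior of the union of its cells. If a child copies a single parent $r$ throughout $U_I$, its term in (6) equals $f_I(\omega_I^r)$. Different such children copy different parents. Every other child has a term of at most 1, and the number of these children is at most twice the weight of the jumps in $U_I$.

The sets $U_I$ are disjoint and $f_I\ge0$. The second statement of Proposition 1, with $A=A_j$, therefore gives
$$\sum_aH_j(z^a)\le\sum_rF_j(\omega^r)+2(q-1)D_j.$$
By the first statement, child 1 is within $\delta$ of the average. Hence
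$$H_j(z^1)\le\mathbb EF_j(\omega)+2\delta+2D_j,\tag{7}$$
and the term $2D_j$ is absent for counting costs.

*Rounding child 1.* Using the masses of $z^1$, set $\widehat\omega_b=0$ if $m_b(0)\ge\varepsilon$. Otherwise let $\widehat\omega_b$ be a letter of largest mass. That mass is at least $1/q$, so $m_b(\widehat\omega_b)\ge\varepsilon$ in both cases.

Taking $u=\widehat\omega_I$ in (6) shows that $F_j(\widehat\omega)\le H_j(z^1)$ for the costs that are not counting costs. For counting costs, $\widehat\omega_b\ne0$ implies $1-m_b(0)>1-\delta$, so $(1-\delta)F_j(\widehat\omega)\le H_j(z^1)$.

Combine these bounds with (7). There are finitely many strings, so one string $\widehat\omega$ occurs along a sequence $\delta\to0$. It satisfies the theorem. $\square$

### A.6 Proof of Proposition 1

We use the following form of the Borsuk–Ulam theorem.

**Lemma 1** (Volovikov [17]; see also Dold [7]). *Let $q$ be prime, and let $\mathbb Z_q$ act freely on a finite CW complex $X$ with $\widetilde H_m(X;\mathbb F_q)=0$ for all $m\le N-1$. Let $W$ be an $N$-dimensional real representation of $\mathbb Z_q$ with no nonzero fixed vector. Then every continuous equivariant map $X\to W$ has a zero.*

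Let $E$ be the realization of the simplicial set whose $m$-simplices are the tuples $(\pi_0,\dots,\pi_m)\in S_q^{m+1}$, with faces given by deletion and degeneracies by repetition. This is the standard contractible model of $ES_q$.

For any $L>0$, the points of $E$ correspond to step functions $[0,L]\to S_q$. The tuple lists the successive values, and the barycentric coordinates give the relative lengths on which they are taken.

Let $E_h$ be the set of step functions of total jump weight at most $h$. It is a finite subcomplex, by the triangle inequality for $\ell$. The next lemma is a consequence of [16]. We include a direct proof in the manner of [13].

**Lemma 2.** *$\widetilde H_m(E_N;\mathbb F_q)=0$ for all $m\le N-1$.*

*Proof.* Define the *height* of a transposition $(a\,b)$ to be $\max\{a,b\}$. Call a word in transpositions *increasing* if its heights strictly increase.

Suppose a shortest word for $g$ has adjacent letters $\alpha\alpha'$ whose heights do not increase. These letters are distinct. If $\alpha'$ has smaller height, use the identity $\alpha\alpha'=\alpha'(\alpha'\alpha\alpha')$. If the heights are equal, write $\alpha=(a\,b)$ and $\alpha'=(a'\,b)$ with $a,a'<b$, and use $\alpha\alpha'=(a\,a')(a\,b)$.

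In both cases we obtain a shortest word for $g$ whose height sequence is lexicographically smaller. Repeating this leads to an increasing shortest word. There are exactly $\prod_{b=2}^qb=q!$ increasing words. Hence each permutation has exactly one, and it is a shortest word.

For $h\ge1$, the normalized relative chain complex of $(E_h,E_{h-1})$ has the following basis in degree $m$:
$$(\pi_0;\,g_1|\cdots|g_m),\qquad g_i=\pi_{i-1}^{-1}\pi_i\ne1,\qquad\sum_i\ell(g_i)=h.$$
The two outer faces have smaller weight and vanish. The boundary is thus a signed sum over removals of a bar. A removal replaces $g_i|g_{i+1}$ by $g_ig_{i+1}$, and gives zero unless the two lengths add.

Associate with each basis element the concatenation of the increasing words of $g_1,\dots,g_m$. This word has length $h$. Call a gap between consecutive letters an *ascent* if the height increases across it. For fixed $\pi_0$ and a fixed word, the basis elements are obtained by placing bars at all non-ascents and at any subset of the ascents.

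Removing a bar at an ascent preserves the word. Removing any other bar gives either zero or a word with a lexicographically smaller height sequence. The height sequences therefore give a finite filtration of the complex. Its graded pieces are direct sums of complexes, one for each $\pi_0$ and each word, in which only bars at ascents are removed.

If the word has an ascent, fix one. The elements with no bar there span a subcomplex, and removal of that bar maps the quotient isomorphically onto this subcomplex. The summand is therefore acyclic. If the word has no ascent, the summand has a single generator, in degree $h$.

It follows that $H_m(E_h,E_{h-1};\mathbb F_q)=0$ for $m\ne h$. Consequently $H_m(E,E_N;\mathbb F_q)=0$ for $m\le N$. Since $E$ is contractible, the long exact sequence of the pair proves the lemma. $\square$

*Proof of Proposition 1.* Put $N=(q-1)M$. Append $N+1$ *auxiliary cells* to $[0,n]$, and regard $E_N$ as a space of step functions on the longer interval. The profiles, now including the auxiliary cells, are continuous on $E_N$.

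Fix a $q$-cycle $c$. Since $\ell$ is invariant under conjugation, $\pi\mapsto\pi c$ defines a free action of $\mathbb Z_q$ on $E_N$. This action permutes the children cyclically.

Let $W_0=\{u\in\mathbb R^q:\sum_au_a=0\}$, and let $\Pi$ be the orthogonal projection onto $W_0$. Take a parameter $\beta$ consisting of a vector $\beta_{j,b}\in\mathbb R^q$ for each $j\in[M]$ and each auxiliary cell $b$. Define
$$G_j^\beta(\pi)=\Pi\Big(H_j(z^a)+\sum_{b\text{ auxiliary}}\langle\beta_{j,b},z_b^a\rangle\Big)_{a\in[q]}.$$
The map $G^\beta:E_N\to W_0^M$ is continuous and equivariant. Its target has dimension $N$ and no nonzero fixed vector. By Lemmas 1 and 2, it has a zero for every $\beta$.

Fix $A\subseteq[n]$, and put $\mathcal J=\{j:A_j\cap A=\emptyset\}$. Call a cell *outside* if it is not in $A$. In particular, all auxiliary cells are outside.

**Claim.** *For almost every $\beta$, each zero of $G^\beta$ has at least $(q-1)|\mathcal J|$ jumps in the interiors of outside cells.*

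The functions $G_j^\beta$ with $j\in\mathcal J$ depend only on the restriction of $\pi$ to the outside cells. This restriction is described by its *type*, which lists the successive values of $\pi$ in each outside cell, and by the positions $x\in\mathbb R^m$ of the jumps interior to those cells. Only finitely many types occur in $E_N$.

Fix a type with $m<(q-1)|\mathcal J|$. Let $x$ range over the closure of its set of possible positions, which is compact. There are at most $N$ jumps, so $\pi$ is constant on some auxiliary cell $b_0$ determined by the type. Write $\beta'=(\beta_{j,b_0})_{j\in\mathcal J}$, and let $\beta''$ denote the remaining parameters. The equations $G_j^\beta=0$ for $j\in\mathcal J$ take the form
$$\Lambda\beta'=\Psi(x,\beta'').\tag{8}$$
Here $\Lambda$ permutes the entries of each $\beta_{j,b_0}$ and applies $\Pi$. It is a linear surjection onto $W_0^{\mathcal J}$ that does not depend on $x$. The map $\Psi$ is Lipschitz in $x$, because profiles are affine in $x$ within a type.

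Since $m<\dim W_0^{\mathcal J}$, the image of $\Psi(\cdot,\beta'')$ has measure zero, and so does its preimage under $\Lambda$. The set of $\beta$ for which (8) has a solution is closed, by compactness. By Fubini's theorem it has measure zero. Taking the union over types proves the claim.

Choose $\beta$ for which the claim holds for every $A\subseteq[n]$, with all entries at most $\eta/(2N+2)$ in absolute value. Let $\pi$ be a zero of $G^\beta$.

The perturbation changes each $H_j(z^a)$ by at most $\eta/2$, which proves the first statement. Every jump has weight at least 1, and the total weight is at most $N$. The weight in the cells of $A$ is therefore at most
$$N-(q-1)|\mathcal J|=(q-1)\,|\{j:A_j\cap A\ne\emptyset\}|.$$
Restricting $\pi$ to $[0,n]$ completes the proof. $\square$

### A.7 Proof of Proposition 2

The trajectory of a piece has a *load vector* in $\{0,1\}^{2T+1}$, which records its nonzero times and its changes. For each mixed piece $P$, choose two trajectories in its support, and let $d_P$ be the difference of their load vectors.

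At a vertex of (4), the vectors $d_P$ are linearly independent. Otherwise, we could move a small amount of probability between the chosen trajectories, in either direction along a linear dependence, without changing any left-hand side of (4).

Let $Q$ be an interval of $r$ steps. If a piece of length $m$ has its middle inside $Q$, then
$$\lfloor m/3\rfloor\le m-2\lfloor m/3\rfloor\le r.$$
All its steps thus lie in the interval obtained by extending $Q$ by $r$ on each side. The vectors $d_P$ of all such mixed pieces are supported on a common set of at most $3r$ steps and $3r+1$ times. By independence, there are at most $6r+1\le7r$ of these pieces.

Now take any family of mixed pieces of positive length, and split the union of their middles into maximal intervals. Each middle lies in one of these intervals. The family therefore has at most seven times as many members as the union has steps. Hall's theorem, with seven copies of each step, gives the assignment in line 2(b).

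Splitting a piece of length $m\ge1$ in its middle leaves pieces of length at most $m-1-\lfloor m/3\rfloor<2m/3$. A piece that is not mixed never becomes mixed. After $R$ rounds, every mixed piece therefore has length at most $(2/3)^RT<1$, and hence length zero. $\square$
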